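# The Price of an Unknown Communication Pattern in Multi-Agent Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-agent online learning, each decision uses only the feedback that has reached the agent making it. We ask what regret is optimal for a given communication pattern, and whether agents can attain it without knowing the pattern. There are three main results. (i) For every pattern, the minimax regret on a $d$-dimensional ball equals an explicit quantity $\Phi$, up to a factor $d/(d+1)$. The optimal method averages iterates with weights given by inverse step sizes. (ii) A tuning-free method comes within a factor 4 of the oracle-tuned lag bound of Hsieh et al., with no dependence on the maximum delay. (iii) No method attains $\Phi$ on all patterns, even up to polylogarithmic factors. Agents that see only their causal past can be forced to suffer linear regret on patterns whose minimax regret is at most $T^{3/4}$. A polynomial gap remains when the whole past pattern is public and only its future is unknown.

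## 1 Introduction

Online decisions are often spread over many agents, such as replicas of a recommender system or devices in a federated network. We study the asynchronous model of Hsieh, Iutzeler, Malick and Mertikopoulos [5]. In round $v=1,\dots,T$, one of $M$ agents chooses $x_v$ in a convex set $\mathcal X$ and observes a subgradient $g_v$ of a convex loss $f_v$ at $x_v$. The agents jointly minimize

$$
\mathrm{Reg}=\sum_{v=1}^T f_v(x_v)-\min_{x\in\mathcal X}\sum_{v=1}^T f_v(x).
$$

We write $u\prec v$ if the feedback of round $u$ is available in round $v$, and call this order the *communication pattern*. Two rounds are *concurrent* if neither precedes the other. In this section the radius of $\mathcal X$ and the gradient bound are 1.

**Three obstacles** separate this problem from its single-agent version.

First, the benchmark is unknown. Agents that ignore each other have regret $O(\sqrt{MT})$. Tuned dual averaging has regret $\sqrt\Lambda$, where the *lag* $\Lambda$ counts ordered pairs of equal or concurrent rounds [5]. Each bound is tight on some patterns and polynomially loose on others.

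Second, no agent observes $\Lambda$. The adaptive multi-agent guarantee of [5] contains an additive term that is at least linear in the maximum delay. One gradient that is never delivered makes it vacuous.

Third, an agent cannot see how many others are acting on the same information. A single learner with delayed feedback at least knows which of its decisions are outstanding.

This leads to the following question.

> *What is the optimal regret for a given communication pattern, and can one algorithm attain it on **every** pattern?*

We answer both parts. Our starting point is a device of Liao, Shen, Duan, Kolar and Tao [10], introduced for stochastic saddle-point problems. Their server averages local iterates $z_m$ with weights proportional to the inverse step sizes $1/\eta_m$, so that $\sum_m\eta_m^{-1}\|z_m-x\|^2$ cannot increase. We treat inverse step size as a conserved mass that flows along the pattern, splitting and merging on the way. We make three contributions.

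**The minimax regret of every pattern.** The best such flow has regret

$$
\Phi(P)=\max\Big\{\sum_{v}\eta_v\ :\ \sum_{v\in C}\eta_v^2\le 1\ \text{ for every chain } C \text{ of the pattern } P\Big\}. \tag{1}
$$

No algorithm improves on this by more than a factor $d/(d+1)$ (Theorem 1).

**Adaptation to the lag under arbitrary delays.** A local AdaGrad-type step size gives regret at most $4\sqrt\Lambda$, with no knowledge of the horizon, the delays or the gradient scale (Theorem 2).

**Impossibility of adapting to the pattern.** Suppose that at most $w$ rounds are mutually concurrent, where $w\le M\le w^2$. The optimal worst-case regret is $\Theta(\sqrt{wT})$ when the pattern is known. It is $\Theta(\sqrt{MT})$ when agents see only their causal past, which is no better than ignoring all messages (Theorem 3 and Corollary 5). Publishing the entire past pattern does not remove the polynomial loss relative to $\Phi$ (Theorem 4).

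## 2 Related Work

The closest work is [5], whose guarantees are compared with ours in Table 1. To our knowledge, neither the minimax regret of an arbitrary multi-agent pattern nor the possibility of adapting to it had been determined. Appendix A discusses delayed feedback, cooperative learning and the sources of our techniques.

| Result | Information about the pattern | Regret |
|---|---|---|
| Independent agents | none | $O(\sqrt{MT})$ |
| Tuned dual averaging [5] | the lag $\Lambda$ | $\sqrt\Lambda$ |
| Adaptive dual averaging [5] | causal past and maximum delay $\tau$ | $O(\sqrt\Lambda+\tau)$ |
| **Theorem 1** | the whole pattern | $\Phi$, optimal for each pattern |
| **Theorem 2** | causal past | $4\sqrt\Lambda$ |
| **Theorem 3**, any algorithm | causal past | $\Omega(M^{1/4}\Phi)$ on some pattern |
| **Theorem 4**, any algorithm | the whole past pattern | $\Omega(M^{1/9}\Phi)$ on some pattern |

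*Table 1. Guarantees for multi-agent online convex optimization.*

## 3 Methodology

### 3.1 Notations and Assumptions

Norms are Euclidean, and $\Pi$ denotes projection onto $\mathcal X\subset\mathbb R^d$.

**Assumption 1 (Domain).** The set $\mathcal X$ is closed and convex, contains $0$, and lies in the ball of radius $R$ around $0$.

**Assumption 2 (Gradients).** Every observed subgradient satisfies $\|g_v\|\le G$.

**Assumption 3 (Causality).** A pattern $P$ assigns an agent to each round and specifies a strict partial order $\prec$ on the rounds. The relation $u\prec v$ implies $u<v$, and the rounds of each agent form a chain, that is, a totally ordered set.

Transitivity holds whenever agents may forward what they know, in which case $\prec$ is Lamport's causal order [9]. Messages may be one-way, arbitrarily late, or lost.

Let $\downarrow v=\{u:u\prec v\}$ be the *causal past* of $v$. A *down-set* is a set that contains the causal past of each of its elements. Write $u\sim v$ if $u$ and $v$ are equal or concurrent, so that $\Lambda=\#\{(u,v):u\sim v\}$. The *width* of $P$ is the largest number of mutually concurrent rounds.

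The decision $x_v$ may depend on $(g_u)_{u\prec v}$ and on a shared random seed. We distinguish three kinds of algorithm by what else it may depend on.

- A **planned** algorithm knows all of $P$ in advance.
- A **monitored** algorithm knows the restriction of $P$ to rounds $1,\dots,v$.
- A **local** algorithm knows the restriction of $P$ to $\downarrow v\cup\{v\}$, with agent names but without global round numbers.

Our upper bounds hold for every realization of the gradients. In all lower bounds, $\mathcal X$ is the ball of radius $R$, the losses are linear and satisfy Assumption 2, and both the pattern and the losses are fixed before play begins.

### 3.2 The ChainAvg and CausalAda Algorithms

Let $\eta$ attain the maximum in (1). Lemma 6 provides multipliers $\lambda_C\ge0$, indexed by chains, such that

$$
\sum_{C\ni v}\lambda_C=\frac1{\eta_v}\quad\text{for all } v,\qquad \sum_C\lambda_C=\Phi(P). \tag{2}
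$$

**Algorithm 1: ChainAvg (planned).**

1. Set $z_C=0$ for every chain $C$ with $\lambda_C>0$.
2. In round $v$, play $x_v=\eta_v\sum_{C\ni v}\lambda_Cz_C$ and observe $g_v$.
3. Set $z_C\leftarrow\Pi\big(x_v-(R/G)\eta_vg_v\big)$ for every such chain containing $v$.

**Averaging weights.** Each chain acts as a virtual worker with inverse step size $\lambda_C$. The workers that meet in round $v$ average their iterates by the rule of [10], and then take one joint step whose inverse step size is the sum of theirs. The value $z_C$ was last written in a round preceding $v$, if at all, so it is available. By Carathéodory's theorem, $T$ chains suffice.

**Algorithm 2: CausalAda (local).**

1. In round $v$, let $J=\,\downarrow v$ and compute
$$S_J=\sum_{u\in J}g_u,\qquad W_J=\Big(\sum_{u,u'\in J:\ u\sim u'}\|g_u\|\,\|g_{u'}\|\Big)^{1/2}.$$
2. Play $x_v=\Pi(-RS_J/W_J)$, or $x_v=0$ if $W_J=0$.

**Local step sizes.** This is the delayed dual averaging of [5], with a lag-based step size like theirs but with no additive offset. Our contribution here is the analysis. It suffices to send one scalar $A_u=\sum_{r\prec u}\|g_r\|$ with each gradient, because $W_J^2=(\sum_{u\in J}\|g_u\|)^2-2\sum_{u\in J}\|g_u\|A_u$.

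### 3.3 Regret Results

We state the guarantees first and the impossibility results second. Complete proofs are in Appendix B.

**Theorem 1 (Known Pattern).** *Under Assumptions 1–3, ChainAvg has $\mathrm{Reg}\le RG\,\Phi(P)$. Conversely, for every pattern $P$ and every planned algorithm, there are losses with*

$$\mathbb E[\mathrm{Reg}]\ge\frac d{d+1}\,RG\,\Phi(P).$$

**Theorem 2 (Adaptation to the Lag).** *Under Assumptions 1 and 3, CausalAda satisfies*

$$\mathrm{Reg}\le 4R\Big(\sum_{u\sim v}\|g_u\|\,\|g_v\|\Big)^{1/2}.$$

*Under Assumption 2 this is at most $4RG\sqrt\Lambda$.*

**Theorem 3 (Hidden Past).** *Let $1\le L\le k$ be integers, $M=kL$ and $T\ge2M$. For every local algorithm, even one that knows $k,L,T$, there are losses and a $T$-round pattern $P$ with at most $M$ agents, width at most $k$ and lag at most $MT$, such that*

$$\mathbb E[\mathrm{Reg}]\ge\frac{RG}{40}\sqrt{MT},\qquad\text{while}\qquad\Phi(P)\le\sqrt{kT}.$$

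**Theorem 4 (Public Past).** *Let $M$ be a power of two. For every monitored algorithm, there are losses and a pattern $P$ with at most $M$ agents and at most $4M^5$ rounds such that*

$$\mathbb E[\mathrm{Reg}]\ge\tfrac12M^{1/9}\,RG\,\Phi(P).$$

**Corollary 5 (Matching Rates).** *Let $w\le M\le w^2$ and $T\ge2M$. Over $T$-round patterns with width at most $w$ and at most $M$ agents, the optimal worst-case regret is $\Theta(RG\sqrt{wT})$ for planned algorithms and $\Theta(RG\sqrt{MT})$ for local algorithms. The same holds if "at most $M$ agents" is replaced by "lag at most $MT$".*

**Remark 1 (Learnability).** A pattern of width $w$ has $w\le\Phi\le\sqrt{wT}$ (Lemma 7). A known pattern therefore permits sublinear regret exactly when $w=o(T)$. This fails for unknown patterns. With $L=k$ and $T=2k^2$, Theorem 3 forces regret at least $RGT/57$, although $w\le\sqrt T$ and $\Phi\le T^{3/4}$.

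**Remark 2 (The price of adaptation).** Consider the smallest $\rho$ for which one algorithm guarantees regret $\rho\,RG\,\Phi(P)$ on all patterns with $M$ agents. Running CausalAda separately at each agent gives $\rho\le4\sqrt M$, since $\Phi\ge\sqrt T$. By Theorems 3 and 4, $\rho=M^{\Theta(1)}$ for both local and monitored algorithms. The hard patterns have $M^{O(1)}$ rounds, so factors polylogarithmic in $T$ cannot absorb the gap.

**Proof sketch of Theorem 3.** Suppose an agent has just seen a short chain of gradients equal to $+1$. One explanation is that $k$ such chains are running in parallel and all will continue. This is rare, but failing to follow the trend then costs about $kL$. The other explanation is that there is only one chain, which $k$ agents have all just seen, and that each of them is about to receive $-1$.

We choose the probabilities so that the two explanations cancel at every possible view. Every local algorithm then has expected loss zero, while the rare event makes the gradient sum fluctuate on the scale $\sqrt{kLT}$. A planned algorithm knows which explanation is correct.

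## 4 Examples

We illustrate the results on three families of patterns.

**Periodic synchronization.** Suppose agent $m$ plays $K_{r,m}\ge0$ rounds in stage $r$, and all feedback is exchanged between stages. Lemma 7 gives

$$\Phi^2=\sum_r\Big(\sum_m\sqrt{K_{r,m}}\Big)^2.$$

If $M\ge2$ and all $K_{r,m}=K$, then $\sqrt\Lambda\ge\sqrt{K/2}\,\Phi$, so the lag bound is loose. If all $K_{r,m}\le1$, then $\Phi=\sqrt\Lambda$, and CausalAda is within a factor 4 of $\Phi$ under arbitrary unknown participation.

**The gain from averaging.** One could instead partition the rounds into chains and run an independent learner on each, with guarantee $\sum_C\sqrt{|C|}$. Take $K_{r,m}\le1$, and let exactly $c_j=\lfloor M/j\rfloor^2$ stages have at least $j$ participants. Then $\Phi^2=\sum_j(2j-1)c_j=O(M^2\log M)$. Any $j$ chains cover at most $c_1+\dots+c_j$ rounds, so majorization gives $\sum_C\sqrt{|C|}\ge\sum_j\sqrt{c_j}=\Omega(M\log M)$. The guarantee of the best partition thus exceeds $\Phi$ by an unbounded factor.

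**A silent agent.** Suppose one agent plays the first round and is never heard from, while the other rounds form a chain. The maximum delay is of order $T$, but $\Lambda\le3T$. Theorem 2 gives regret $O(RG\sqrt T)$.

**Additional discussion.** We do not determine the exponent in Remark 2. Our bounds place it in $[1/4,1/2]$ for local algorithms and in $[1/9,1/2]$ for monitored ones. Corollary 5 does not cover $M>w^2$, where our bounds for local algorithms are $\Omega(RG\,w\sqrt T)$ and $O(RG\sqrt{MT})$. We also place no limit on message size.

## 5 Conclusion

Averaging by inverse step size, routed optimally through the causal order, attains the minimax regret of every communication pattern. Agents that do not know the pattern can adapt to its lag at constant cost, but adapting to its minimax regret costs a polynomial factor. Two questions remain: the exact exponent of this cost, and whether width $o(\sqrt T)$ always permits sublinear regret for local algorithms.

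## References

1. J. Abernethy, P. Bartlett, A. Rakhlin, A. Tewari. Optimal strategies and minimax lower bounds for online convex games. COLT, 2008.
2. L. Bao, T. Wei, Y. Wan. Revisiting multi-agent asynchronous online optimization with delays: the strongly convex case. arXiv:2503.10013, 2025.
3. N. Cesa-Bianchi, T. Cesari, C. Monteleoni. Cooperative online learning: keeping your neighbors updated. ALT, 2020.
4. R. Dilworth. A decomposition theorem for partially ordered sets. Annals of Mathematics, 1950.
5. Y.-G. Hsieh, F. Iutzeler, J. Malick, P. Mertikopoulos. Multi-agent online optimization with delays: asynchronicity, adaptivity, and optimism. JMLR, 2022.
6. J. Huang, Y. Dai, L. Huang. Banker online mirror descent: a universal approach for delayed online bandit learning. ICML, 2023.
7. P. Joulani, A. György, C. Szepesvári. Online learning under delayed feedback. ICML, 2013.
8. P. Joulani, A. György, C. Szepesvári. Delay-tolerant online convex optimization: unified analysis and adaptive-gradient algorithms. AAAI, 2016.
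9. L. Lamport. Time, clocks, and the ordering of events in a distributed system. Communications of the ACM, 1978.
10. L. Liao, L. Shen, J. Duan, M. Kolar, D. Tao. Local AdaGrad-type algorithm for stochastic convex-concave optimization. arXiv:2106.10022, 2021.
11. S. Masoudian, J. Zimmert, Y. Seldin. A best-of-both-worlds algorithm for bandits with delayed feedback. NeurIPS, 2022.
12. H. Qiu, M. Zhang, J. Achddou. Decentralized online convex optimization with unknown feedback delays. arXiv:2601.07901, 2026.
13. K. Quanrud, D. Khashabi. Online learning with adversarial delays. NeurIPS, 2015.
14. R. Rietz. A proof of the Grothendieck inequality. Israel Journal of Mathematics, 1974.
15. A. Ryabchenko, I. Attias, D. Roy. A reduction from delayed to immediate feedback for online convex optimization with improved guarantees. arXiv:2602.02634, 2026.
16. R. Stanley. Two poset polytopes. Discrete & Computational Geometry, 1986.
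17. M. Weinberger, E. Ordentlich. On delayed prediction of individual sequences. IEEE Transactions on Information Theory, 2002.
18. B. Woodworth, J. Wang, A. Smith, B. McMahan, N. Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. NeurIPS, 2018.
19. J. Zimmert, Y. Seldin. An optimal algorithm for adversarial bandits with arbitrary delays. AISTATS, 2020.

## Appendix A. Related Works

**Delayed feedback.** Without delays, the exact minimax value $RG\sqrt T$ is due to [1]. Independent learners on disjoint chains handle fixed delays [17] and variable delays [7]. Bounds in terms of the total delay appear in [13, 8, 15]. Skipping very late feedback sharpens them [19, 15], and [11] proves a matching lower bound for non-increasing delay sequences. These works concern a single learner.

**Cooperative learning.** In the model of [5], Bao et al. [2] treat strongly convex losses, with a bound that depends on the maximum delay. Qiu et al. [12] study unknown delays on a fixed gossip network. Cesa-Bianchi et al. [3] obtain a clique-cover bound for adversarial activations. They also prove a linear lower bound for a restricted class of algorithms that ignore the network, whereas Theorems 3 and 4 allow any use of the available information. Dependency graphs are used for stochastic optimization in [18].

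**Techniques.** The averaging rule comes from [10]. Banker mirror descent [6] similarly allocates inverse step sizes among past iterates, for one learner with delayed bandit feedback. The constraints in (1) say that $(\eta_v^2)_v$ lies in Stanley's chain polytope, and Lemma 6(b) uses his transfer map [16]. The positivity argument in Lemma 8 is familiar from Grothendieck-type inequalities [14]. Step 1 in the proof of Theorem 2 is related to skipping [19], although the algorithm itself skips nothing.

## Appendix B. Proof of Theorems

By rescaling we take $R=1$, and $G=1$ wherever Assumption 2 is used. By convexity, an upper bound on $\sum_v\langle g_v,x_v-x\rangle$ for all $x\in\mathcal X$ bounds the regret. For lower bounds we draw an instance independently of the algorithm's seed. Averaging then yields a fixed hard instance.

**Lemma 6.** *Let $\eta\in\mathbb R^T$ attain the maximum in (1).*

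*(a) All $\eta_v$ are positive, and there are $\lambda_C\ge0$ satisfying (2).*

*(b) There are intervals $(b_v,b_v+\eta_v^2]\subset[0,1]$ such that $u\prec v$ implies $b_u+\eta_u^2\le b_v$.*

*Proof.* (a) The feasible set is compact and convex, and $0$ is strictly feasible. The KKT conditions therefore give multipliers $\lambda_C/2\ge0$ such that $1=\eta_v\sum_{C\ni v}\lambda_C$ for all $v$. In particular $\eta_v>0$. Complementary slackness gives

$$\sum_C\lambda_C=\sum_C\lambda_C\sum_{v\in C}\eta_v^2=\sum_v\eta_v=\Phi.$$

(b) Let $b_v$ be the largest value of $\sum_{u\in C}\eta_u^2$ over chains $C\subseteq\,\downarrow v$, including the empty chain. Appending $v$ to a maximizing chain shows that $b_v+\eta_v^2\le1$. It also shows that $b_v+\eta_v^2\le b_{v'}$ whenever $v\prec v'$. ∎

### B.1 Proof of Theorem 1

**Step 1. Upper bound.** Fix $x\in\mathcal X$ and let $z_v=\Pi(x_v-\eta_vg_v)$. By (2), $x_v$ is a convex combination of points of $\mathcal X$. Since projection is nonexpansive,

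$$\langle g_v,x_v-x\rangle\le\frac{\|x_v-x\|^2-\|z_v-x\|^2}{2\eta_v}+\frac{\eta_v}2.$$

Let $z_{C,v}$ be the value of $z_C$ just before round $v$. Jensen's inequality and (2) bound the first term on the right by

$$\frac12\sum_{C\ni v}\lambda_C\big(\|z_{C,v}-x\|^2-\|z_v-x\|^2\big).$$

Here $z_{C,v}=z_u$ if $u$ is the previous element of $C$, and $z_{C,v}=0$ if there is none. The sum over $v$ therefore telescopes along each chain, and

$$\sum_v\langle g_v,x_v-x\rangle\le\frac{\|x\|^2}2\sum_C\lambda_C+\frac12\sum_v\eta_v\le\Phi.$$

**Step 2. Lower bound.** Let $B$ be a standard Brownian motion in $\mathbb R^d$. With the intervals of Lemma 6(b), set

$$Y_v=\frac{B(b_v+\eta_v^2)-B(b_v)}{\eta_v},\qquad g_v=\frac{Y_v}{\|Y_v\|},\qquad f_v(x)=\langle g_v,x\rangle.$$

The decision $x_v$ depends only on the seed and on $B$ up to time $b_v$. The vector $g_v$ is independent of these and has mean zero. Hence $\mathbb E f_v(x_v)=0$.

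The vectors $Y_v$ and $B(1)$ are standard and jointly Gaussian, with cross-covariance $\eta_vI_d$. Using the comparator $-B(1)/\|B(1)\|$ and Lemma 8, we get

$$\mathbb E[\mathrm{Reg}]\ge\sum_v\mathbb E\Big\langle\frac{Y_v}{\|Y_v\|},\frac{B(1)}{\|B(1)\|}\Big\rangle\ge\frac d{d+1}\sum_v\eta_v=\frac d{d+1}\Phi.\qquad∎$$

### B.2 Proof of Theorem 2

Write $a_v=\|g_v\|$. For a down-set $I$, define $S_I$ and $W_I$ as in Algorithm 2, and put

$$F_I(x)=\langle S_I,x\rangle+\frac{W_I}2\|x\|^2,\qquad E_I=\sum_{v\in I}\langle g_v,x_v\rangle-\min_{\mathcal X}F_I.$$

Let $y_I=\Pi(-S_I/W_I)$, with $y_I=0$ if $W_I=0$. Then $y_I$ minimizes $F_I$ over $\mathcal X$, and $x_v=y_{\downarrow v}$. Also, $W_I$ is nondecreasing in $I$.

We prove by induction on $|I|$ that

$$E_I\le\tfrac{10}3W_I. \tag{3}$$

If $W_I=0$, all gradients in $I$ vanish and (3) is trivial. Otherwise choose a maximal element $v$ of $I$, and set

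$$J=\,\downarrow v,\qquad I'=I\setminus\{v\},\qquad\delta=\sum_{u\in I\setminus J}a_u.$$

Both $J$ and $I'$ are down-sets smaller than $I$. By maximality of $v$, we have $I\setminus J=\{u\in I:u\sim v\}$.

**Step 1. The case $W_I-W_J\ge\frac23\delta$.** We remove all of $I\setminus J$. These rounds contribute at most $\delta$ to the linearized loss, and $F_I\ge F_J-\delta$ on $\mathcal X$. Therefore

$$E_I\le E_J+2\delta\le\tfrac{10}3W_J+3(W_I-W_J)\le\tfrac{10}3W_I.$$

**Step 2. The case $W_I-W_J<\frac23\delta$.** We remove only $v$. The first-order optimality conditions for $y_I$ and $y_J$ give

$$W_I\|y_J-y_I\|^2=\langle\nabla F_I(y_J)-\nabla F_I(y_I),\,y_J-y_I\rangle\le\langle\nabla F_I(y_J)-\nabla F_J(y_J),\,y_J-y_I\rangle.$$

The vector $\nabla F_I(y_J)-\nabla F_J(y_J)=S_I-S_J+(W_I-W_J)y_J$ has norm at most $\frac53\delta$. Thus $\|y_J-y_I\|\le5\delta/(3W_I)$.

Next, $W_I^2-W_{I'}^2=a_v^2+2a_v(\delta-a_v)\ge a_v\delta$, which implies $a_v\delta/W_I\le2(W_I-W_{I'})$. Finally, $\min F_I=F_I(y_I)\ge\min F_{I'}+\langle g_v,y_I\rangle$. Combining these facts,

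$$E_I\le E_{I'}+\langle g_v,y_J-y_I\rangle\le\tfrac{10}3W_{I'}+\frac{5a_v\delta}{3W_I}\le\tfrac{10}3W_I.$$

This proves (3).

**Step 3. Conclusion.** Let $I$ be the set of all rounds. For $x\in\mathcal X$ we have $\min F_I\le\langle S_I,x\rangle+W_I/2$. Hence $\sum_v\langle g_v,x_v-x\rangle\le E_I+W_I/2\le4W_I$. ∎

### B.3 Proof of Theorem 3

Here and in Section B.4 the losses depend only on the first coordinate. We may therefore take $\mathcal X=[-1,1]$ and $f_v(x)=g_vx$. With $S=\sum_vg_v$,

$$\mathrm{Reg}=\sum_vg_vx_v+|S|. \tag{4}$$

Patterns are placed *in series* if every round of an earlier one precedes every round of a later one.

**Step 1. The instance.** Name the agents $(j,i)$, with layer $j\in[L]$ and index $i\in[k]$. Let $q_j=p(1+1/k)^{L-j}$, where $p>0$ is chosen so that $p+\sum_jq_j=1$. Summing a geometric series gives

$$kq_j=kp+\sum_{j'>j}q_{j'},\qquad\sum_jq_j=pk\big((1+1/k)^L-1\big)\le2pL. \tag{5}$$

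The inequality uses $L\le k$ and $e^t-1\le2t$ on $[0,1]$.

A *block* is drawn as follows.

- With probability $p$ it is *wide*. Draw independent uniform permutations $\pi_1,\dots,\pi_L$ of $[k]$. The block consists of $k$ mutually concurrent chains, and chain $c$ is played by agents $(1,\pi_1(c)),\dots,(L,\pi_L(c))$. All gradients are $+1$.
- With probability $q_j$ it is a *fork at layer $j$*. It starts with one chain played by independent uniform agents from layers $1,\dots,j-1$, with gradients $+1$. Then all $k$ agents of layer $j$ see this chain and play concurrently, with gradients $-1$.

Every block has width $k$ and at most $M=kL$ rounds, and it uses each agent at most once.

Place independent blocks in series, starting a new one whenever at most $T-M$ rounds have been played. Their total number of rounds $N$ satisfies $T/2\le T-M<N\le T$. Append a chain of $T-N$ rounds with zero losses, played by one agent. The resulting pattern satisfies Assumption 3 and has width $k$ and lag at most $MT$. Lemma 7 gives $\Phi\le\sqrt{kT}$.

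**Step 2. Every local algorithm has expected loss zero.** Condition on the seed and on the earlier blocks. A round in layer $j$ of the current block sees those blocks, followed by a chain of $j-1$ gradients equal to $+1$. Its decision is therefore a function of $(i_1,\dots,i_j)\in[k]^j$, the indices of the agents on that chain together with its own index.

Fix such a tuple. The expected number of rounds with this view and gradient $+1$ is $k^{-j}\big(kp+\sum_{j'>j}q_{j'}\big)$. The expected number with this view and gradient $-1$ is $k^{-(j-1)}q_j$. By (5) these are equal. Each block thus contributes zero expected loss, and (4) gives $\mathbb E[\mathrm{Reg}]=\mathbb E|S|$.

**Step 3. The second moment of $S$.** Let $s$ be the gradient sum of one block and $n$ its number of rounds. Step 2 with the constant decision 1 gives $\mathbb Es=0$. Hence $\mathbb En$ is twice the expected number of negative gradients, so $\mathbb En=2k\sum_jq_j\le4pM$ by (5). The wide block alone gives

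$$\mathbb Es^2\ge pM^2\ge\tfrac M4\,\mathbb En.$$

Let $s_b$ be the sum of block $b$, with $s_b=0$ after the last block, and let $S_b=s_1+\dots+s_b$. Whether block $b$ is played is determined by the earlier blocks, so $(S_b)$ is a martingale. Put $Q=\sum_bs_b^2$. Then

$$\mathbb ES^2=\mathbb EQ\ge\tfrac M4\,\mathbb EN\ge\tfrac{MT}8.$$

Moreover $Q\le MT$ always, because $s^2\le n^2\le Mn$ in each block.

**Step 4. The first moment of $|S|$.** We have $S^2=Q+2\sum_bS_{b-1}s_b$ and $\mathbb EQ^2\le MT\,\mathbb ES^2$. Orthogonality of martingale differences and Doob's inequality give

$$\mathbb E\Big(\sum_bS_{b-1}s_b\Big)^2=\mathbb E\sum_bS_{b-1}^2s_b^2\le MT\,\mathbb E\max_bS_b^2\le4MT\,\mathbb ES^2.$$

By the triangle inequality in $L^2$, $(\mathbb ES^4)^{1/2}\le5(MT\,\mathbb ES^2)^{1/2}$. Hölder's inequality now yields

$$\mathbb E|S|\ge\frac{(\mathbb ES^2)^{3/2}}{(\mathbb ES^4)^{1/2}}\ge\frac{\mathbb ES^2}{5\sqrt{MT}}\ge\frac{\sqrt{MT}}{40}.\qquad∎$$

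### B.4 Proof of Theorem 4

Let $\kappa=8+4\sqrt2$. We construct random instances $\mathcal I_j=(P,g)$ on $2^j$ agents, with a random number $T$ of rounds, that have four properties.

1. The pairs $(P,g)$ and $(P,-g)$ have the same law, and $|S|=4^j$ almost surely.
2. $\mathbb E\,\Phi(P)^2\le\kappa^j$.
3. $\mathbb ET^2\le80^j$.
4. Every monitored algorithm has expected loss zero.

Call the sign of $S$ the *sign* of the instance. By property 1, it is uniform and independent of $P$. The instance $\mathcal I_0$ is a single round with a uniform gradient in $\{\pm1\}$.

**Step 1. From $\mathcal I_j$ to $\mathcal I_{j+1}$.** A *run* plays independent copies of $\mathcal I_j$ in series, two at a time, and stops after the first pair whose signs agree. The earlier pairs, which we call *failed*, sum to zero. A run therefore has gradient sum $\pm2\cdot4^j$, and its law is invariant under negating all gradients. Its number of pairs is geometric with mean 2 and variance 2, and is independent of the patterns of the copies.

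First play one run on the first $2^j$ agents, and let $\varepsilon$ be its sign. Draw an independent run on the other $2^j$ agents, with sign $\varepsilon'$, and multiply its gradients by $\varepsilon\varepsilon'$. Play this second run after the first in real time. Its rounds see all failed pairs of the first run, but are concurrent with the final pair. This defines $\mathcal I_{j+1}$.

**Step 2. Properties 1–3.** Both runs now have sign $\varepsilon$, so $|S|=4^{j+1}$. Negating all the underlying copies preserves the pattern and the product $\varepsilon\varepsilon'$, and it negates $g$. This gives property 1.

The first run has two failed copies in expectation, its final pair has two copies, and the second run has four copies in expectation. The composition rules of Lemma 7 and the triangle inequality in $L^2$ give

$$\mathbb E\,\Phi^2\le2\kappa^j+\big(\sqrt{2\kappa^j}+\sqrt{4\kappa^j}\big)^2=\kappa^{j+1}.$$

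The total number of copies has mean 8 and variance 16, hence second moment 80. It is independent of their patterns, so $\mathbb ET^2\le80\cdot80^j$.

**Step 3. Property 4.** Within a run, condition on the seed and on the copies already played. These determine whether another copy is played. On that copy the algorithm acts as a monitored algorithm for an independent instance $\mathcal I_j$, so its expected loss there is zero. The expected number of rounds is finite, so we may sum over copies. Thus every monitored algorithm has expected loss zero on a run, and in particular on the first run.

Now let $H$ consist of the seed, the failed pairs of the first run, and the patterns of its final pair. This includes all outside information available during the second run. The sign $\varepsilon$ is uniform and independent of the pair consisting of $H$ and the unmodified second run. The same is therefore true of $\varepsilon\varepsilon'$. By symmetry, conditionally on $H$ the modified second run has the law of a fresh run. Its expected loss is also zero.

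**Step 4. Conclusion.** Let $M=2^j$. By (4), $\mathbb E[\mathrm{Reg}]=4^j$ on $\mathcal I_j$. Put $T_0=4\cdot20^j\le4M^5$. Since $\mathrm{Reg}\le2T$,

$$\mathbb E\big[\mathrm{Reg}\cdot\mathbf 1\{T\le T_0\}\big]\ge4^j-\frac{2\,\mathbb ET^2}{T_0}\ge\frac{4^j}2.$$

Also $4/\sqrt\kappa>1.082>2^{1/9}$, so $\mathbb E\,\Phi\le\kappa^{j/2}\le4^jM^{-1/9}$. Hence some realization with $T\le T_0$ has regret at least $\frac12M^{1/9}\Phi(P)$ in expectation over the seed. ∎

### B.5 Proof of Corollary 5

For planned algorithms, the upper bound follows from Theorem 1 and Lemma 7. For the lower bound, place $\lfloor T/w\rfloor$ groups of $w$ concurrent rounds in series, and append the remaining rounds as a chain. This pattern uses $w$ agents, has lag at most $wT$, and has $\Phi^2\ge w^2\lfloor T/w\rfloor\ge wT/2$. Theorem 1 then applies.

For local algorithms, use Theorem 3 with $k=w$ and $L=\lfloor M/w\rfloor\le w$, noting that $M/2\le kL\le M$. If the lag is at most $MT$, Theorem 2 gives the matching upper bound. If there are at most $M$ agents, run CausalAda separately at each one. When agent $m$ plays $T_m$ rounds, the regret is at most $4\sum_m\sqrt{T_m}\le4\sqrt{MT}$. ∎

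## Appendix C. Helper Lemmas

**Lemma 7.** *(a) A pattern with $T$ rounds and width $w$ satisfies $\max\{\sqrt T,w\}\le\Phi\le\sqrt{wT}$.*

*(b) If $P$ consists of $P_1$ and $P_2$ in series, then $\Phi(P)^2=\Phi(P_1)^2+\Phi(P_2)^2$. If instead every round of $P_1$ is concurrent with every round of $P_2$, then $\Phi(P)=\Phi(P_1)+\Phi(P_2)$.*

*Proof.* (a) The constant vector $T^{-1/2}$ is feasible in (1), and so is the indicator of any set of mutually concurrent rounds. By Dilworth's theorem [4], a finite order of width $w$ can be partitioned into $w$ chains. Every feasible $\eta$ therefore has $\sum_v\eta_v^2\le w$, and the Cauchy–Schwarz inequality gives the upper bound.

(b) In series, the chains of $P$ are the unions of a chain of $P_1$ and a chain of $P_2$. Hence

$$\Phi(P)=\max_{t\in[0,1]}\big(\sqrt t\,\Phi(P_1)+\sqrt{1-t}\,\Phi(P_2)\big)=\sqrt{\Phi(P_1)^2+\Phi(P_2)^2}.$$

In the concurrent case, each chain lies within one part, so the program (1) separates. ∎

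**Lemma 8.** *Let $Y,Z\in\mathbb R^d$ be standard and jointly Gaussian, with cross-covariance $rI_d$ for some $r\in[0,1]$. Then*

$$\mathbb E\Big\langle\frac Y{\|Y\|},\frac Z{\|Z\|}\Big\rangle\ge\frac d{d+1}\,r.$$

*Proof.* Let $h_i(z)=z_i/\|z\|$ and $m_d=\mathbb E\|Z\|$. By symmetry among coordinates, $\mathbb E[h_i(Z)Z_i]=m_d/d$. Expand $h_i$ in the orthonormal Hermite basis, with coefficients $\hat h_i(\alpha)$. Mehler's formula gives

$$\mathbb E[h_i(Y)h_i(Z)]=\sum_\alpha r^{|\alpha|}\hat h_i(\alpha)^2\ge r\,(m_d/d)^2.$$

Summing over $i$ gives the lower bound $r\,m_d^2/d$. The formula $m_d=\sqrt2\,\Gamma(\frac{d+1}2)/\Gamma(\frac d2)$ implies $m_dm_{d+1}=d$, and Jensen's inequality gives $m_{d+1}\le\sqrt{d+1}$. Hence $m_d^2\ge d^2/(d+1)$. ∎
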